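# A Constant-Time Binning Test with Optimal Detection Delay for a Growing Number of Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest change detection is studied with a known pre-change distribution, an unknown post-change distribution, $N$ equiprobable bins, and average run length at least $\gamma$. Lau, Tay and Veeravalli gave a binned test with a constant-time update and left its worst-case delay open. We show that this delay is infinite at every large threshold. We then construct a binned test that uses an absolute constant number of operations per sample. To first order, its delay equals that of the best test that knows the post-change bin probabilities up to their order. For a continuous pre-change distribution and separated changes with bounded likelihood ratio, this holds for every $N=o(\gamma^2)$. When $N/\gamma^2\to\infty$, no test improves to first order on ignoring the data. The optimal delay is given explicitly by a divergence between a Poisson mixture and a Poisson distribution.

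## I. Introduction

In quickest change detection (QCD), the distribution of a data stream switches from $f$ to $g$ at an unknown time. An alarm should follow quickly, while the average run length (ARL) to a false alarm is at least $\gamma$. When $f$ and $g$ are known, Page's CuSum test [2] takes constant time per sample and has the asymptotically smallest worst-case average detection delay (WADD), namely $\log\gamma/D(g\|f)$ [3].

For unknown $g$, Lau, Tay and Veeravalli [1] divide the sample space into $N$ bins and estimate their probabilities. Their main theorem is a constant-time recursion for the resulting BG-CuSum statistic. They bound its ARL, but prove a delay bound only for a second test, whose cost grows with time, and only for fixed $N$. Their experiments also show that the delay increases when $N$ is too large. This paper obtains constant cost and optimal delay in one test, allows $N$ to grow with $\gamma$, and determines the first-order price of using many bins.

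### A. Related Works

Lorden and Pollak [5] analysed a recursive scheme with a restarted estimator for one-parameter exponential families. Window-limited CuSum tests are first-order optimal for parametric models [6] and smooth densities [7]. Halme, Poor and Koivunen [8] reduce the remainder terms by mixing $O(\log\log\gamma)$ predictors. They also note the difficulty of bounding the WADD of restarted estimators. These results concern a fixed model in which $g$ can be learned from $o(\log\gamma)$ samples. That is impossible for unrestricted bin probabilities once $N$ is of order $\log\gamma$.

Growing numbers of bins have been studied for fixed-sample tests of fit [9]–[12]. In particular, Huang and Meyn [11] found the error exponents when there are far fewer samples than bins. Our benchmark is adapted from Blanc, Canonne and Waingarten [13]. They test uniformity sequentially, without a change point, and come within a polylogarithmic factor of a tester that knows $g$ up to relabeling. Their analysis also uses Poisson mixtures.

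Several of our tools come from earlier work. Rejecting improbable empirical types is Hoeffding's idea [14]. Profiles are counted through integer partitions in [15], [16]. Permutation mixtures are compared with product measures in [17]. Formula (7) below is a Poisson-channel identity of the kind found in [18]. The converse follows Lai's change of measure [4], and the tabulation of short count vectors is in the spirit of [19].

### B. Contributions

1. We give a binned test whose worst-case cost per sample is an absolute constant, although it examines a growing number of candidate change points (Theorem 1).
2. We determine the optimal delay for growing $N$ and prove that this test attains it (Theorem 2).
3. We settle the open problem of [1]: the WADD of BG-CuSum is infinite at every large threshold (Theorem 3).

Section II formulates the problem and Section III defines the test. Sections IV and V state its properties, and Section VI concludes. Proofs are in the appendices.

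*Notations:* Logarithms are natural. We write $D$ for Kullback–Leibler divergence, $\mathrm{TV}$ for total variation distance, $\mathcal H$ for entropy, and $\pi_x$ for the Poisson distribution with mean $x$. Also $\psi(x)=x\log x-x+1$.

## II. Problem Formulation

Fix a distribution $f=p_0f_c+\sum_{h=1}^Hp_h\delta_{\theta_h}$ on $\mathbb R$, where $f_c$ is a density and all weights are positive. The observations $X_1,X_2,\dots$ are independent, with law $f$ before time $\nu$ and law $g$ from time $\nu$ on. Write $\mathbb P_\nu$ for this model and $\mathbb P_\infty$ for no change. Set $\mathrm{ARL}(\tau)=\mathbb E_\infty\tau$ and
$$\mathrm{WADD}_g(\tau)=\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E_\nu[(\tau-\nu+1)^+\mid X_1,\dots,X_{\nu-1}].$$
Pollak's delay $\sup_\nu\mathbb E_\nu[\tau-\nu+1\mid\tau\ge\nu]$ is at most the WADD.

**Definition 1** ([1]). Bins $1,\dots,N$ are consecutive intervals of $f_c$-probability $1/N$, with the atoms removed. Bin $N+h$ is $\{\theta_h\}$. Put $M=N+H$.

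A purely discrete $f$ is included by taking $N=1$ and treating one atom as bin 1. Let $\mathbf f=(f_j)$ and $\mathbf g=(g_j)$ be the vectors of bin probabilities, and let $r_j=g_j/f_j$. We identify a vector $\mathbf g$ with the law that has density $r_j$ with respect to $f$ on bin $j$. For a permutation $\sigma$ of the first $N$ bins, $\sigma\mathbf g$ is the relabeled vector.

**Definition 2.** The oracle delay is
$$W^*(\mathbf g)=\inf_{\tau:\ \mathrm{ARL}(\tau)\ge\gamma}\ \max_\sigma\ \mathrm{WADD}_{\sigma\mathbf g}(\tau).$$

The stopping times here may depend on $\mathbf g$ and use the unbinned data. The oracle delay is a lower bound for every test that treats the equiprobable bins symmetrically, including both tests of [1].

All limits are as $\gamma\to\infty$, with $N$ depending on $\gamma$. Put
$$\beta=\log(\gamma/\sqrt N),\qquad m=\beta+\sqrt{N\beta}.$$

**Assumption 1.** We have $N=o(\gamma^2)$, so that $\beta\to\infty$. For a fixed $\epsilon>0$ and some $L=o(\beta)$, the post-change vector lies in
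$$\mathcal G=\{\mathbf g:\ \mathrm{TV}(\mathbf g,\mathbf f)\ge\epsilon,\ \max_jr_j\le e^L\}.$$

Our test uses neither $\epsilon$ nor $L$. If $\log N=o(\log\gamma)$, the bound on $r_j$ is no restriction, because we may take $L=-\log\min_jf_j$.

## III. Test Statistic Based on Bin Profiles

Consider $n$ samples with bin counts $c_1,\dots,c_M$. Let $n_0=c_1+\dots+c_N$ and $n_h=c_{N+h}$ for $h\ge1$. The *profile* $\varphi$ is defined by $\varphi_k=|\{j\le N:c_j=k\}|$. Under $f$, its probability given $n_0$ is
$$P(\varphi)=\frac{n_0!\,N!}{N^{n_0}\prod_{k\ge0}(k!)^{\varphi_k}\varphi_k!}.$$
The statistic is
$$Z=G-\log P(\varphi),\qquad G=\sum_{h=0}^Hn_h\log\frac{n_h}{np_h}.\tag{1}$$
It dominates the log-likelihood ratio of every randomly relabeled alternative (Lemma B.1).

For large $\gamma$, define
$$K=\lceil\sqrt{\log\beta}\,\rceil,\qquad d=\lceil m/\sqrt K\rceil,\qquad w=Kd,\qquad b=\log(4K\gamma/d),$$
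$$\rho_0=\min\{w,\ b+w^2/N\},\qquad a=\frac{b+H\log b}{1-1/b}+3\sqrt{\rho_0}.$$
Then $b=\beta+O(\log\beta)$. Considering $N\le\beta$ and $N>\beta$ separately gives $\rho_0=O(K\beta)$. Hence
$$a\sim\beta,\qquad d=o(m),\qquad w/m\to\infty.\tag{2}$$

Cut the stream into blocks of $d$ samples. Let $Z_{i,u}$ be the statistic (1) of the $u$ consecutive blocks ending with block $i$. The *binned profile (BP) test* stops at
$$\tau_P=d+d\cdot\inf\Big\{i:\max_{1\le u\le\min(i,K)}Z_{i,u}\ge a\Big\}.$$
The extra block is time for computation.

Maintaining the $K$ windows separately would cost order $K$ per sample. The next theorem avoids this by updating one joint histogram. We take the bin index of each sample as given, and count arithmetic operations, logarithms and array accesses at unit cost.

**Theorem 1.** Suppose $K\ge2$ and $K(K^{2K}+H)\le d$, as holds for large $\gamma$. After initialization, $\tau_P$ can be computed on every input with at most $C_0$ operations per sample, where $C_0$ is an absolute constant. It uses $O(KM+w)$ memory cells, and its integers have $O(\log(M+w))$ bits.

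*Proof.* See Appendix A.

## IV. Properties of the BP and BG-CuSum Tests

The results of this section are proved in Appendix B.

### A. A lower bound for the ARL

**Proposition 1.** If $b>1$, then $\mathrm{ARL}(\tau_P)\ge\gamma$.

### B. Growth of information and the optimal delay

Let the first $N$ bins form one *class*, and let each atom form its own class. For $t>0$, let $q_j$ be the average of $\pi_{tg_i}$ over the bins $i$ in the class of $j$. Define
$$\Lambda(t)=\sum_{j=1}^MD(q_j\|\pi_{tf_j}).$$
When $H=0$, this is
$$\Lambda(t)=N\,D\Big(\frac1N\sum_{j=1}^N\pi_{tg_j}\,\Big\|\,\pi_{t/N}\Big).$$
Put $\ell_j=\log(q_j/\pi_{tf_j})$ and $Y_t=\sum_j\ell_j(c_j)$.

**Proposition 2.** Let $\mathbf g\in\mathcal G$.

1. $\Lambda$ is convex and $\Lambda(0)=0$. For independent counts $c_j\sim\pi_{tg_j}$, we have $\mathbb EY_t=\Lambda(t)$ and $\operatorname{Var}Y_t\le(2+L)\,t\Lambda'(t)$.
2. $0\le tD(\mathbf g\|\mathbf f)-\Lambda(t)\le N(1+\log(1+t/N))$.
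3. $\Lambda(t)\ge c\,\epsilon^4\min\{t,t^2/N\}$ for an absolute constant $c>0$.
4. Suppose $H=0$, $\max_jr_j\le B$ and $t\le N$. With $\chi^2=\sum_jf_j(r_j-1)^2$,
$$\Lambda(t)=\frac{t^2}{2N}\big(\psi(1+\chi^2)+O_B(t/N)\big).$$

By parts 1 and 3, the equation $\Lambda(n^*)=\beta$ has a unique solution $n^*=n^*(\mathbf g)$. Moreover, $n^*\le Cm$ for a constant $C\ge1$ depending only on $\epsilon$.

**Theorem 2.** Under Assumption 1, uniformly over $\mathbf g\in\mathcal G$,
$$\mathrm{WADD}_g(\tau_P)=n^*(\mathbf g)+o(m),\qquad W^*(\mathbf g)=n^*(\mathbf g)+o(m).\tag{3}$$
Furthermore, for fixed $B$,
$$\mathrm{WADD}_g(\tau_P)\sim W^*(\mathbf g)\sim n^*(\mathbf g)$$
uniformly over $\mathbf g\in\mathcal G$ in each of these cases:

- $H=0$ and $\max_jr_j\le B$;
- $N\le B\beta$ and $D(\mathbf g\|\mathbf f)\le B$.

By (3), the minimax delay over any subfamily of $\mathcal G$ closed under relabeling is $\sup n^*+o(m)$. The same test attains it for all such subfamilies.

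### C. Worst-case delay of BG-CuSum

We recall the recursion of [1, Theorem 1], which has a parameter $R>0$. The statistic $S$ is zero after the first sample of a cycle. After $n\ge1$ samples of the cycle, with counts $c_j$, the estimate is
$$\hat g_j=\frac{c_j+R}{MR+n}.$$
A new sample in bin $j$ adds $\log(\hat g_j/f_j)$ to $S$. If the result is nonpositive, $S$ and the counts are cleared and a new cycle starts. The test $\tilde\tau$ stops when $S$ reaches a threshold.

**Theorem 3.** Fix $f$, $M\ge2$ and $R>0$. For every sufficiently large threshold, both Pollak's delay and the WADD of $\tilde\tau$ are infinite for every $g$.

The cause is a very long cycle, after which new samples barely move the estimate. This concerns late change points and does not conflict with the simulations in [1].

## V. Choice of $N$

The results of this section are proved in Appendix C.

**Corollary 1.** Fix $g\ne f$. In (b)–(d), assume that $f$ has a continuous part and $D(g\|f)<\infty$, and let $r=dg/df$.

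(a) If $N$ is fixed and $\mathbf g\ne\mathbf f$, then $\mathrm{WADD}_g(\tau_P)\sim\log\gamma/D(\mathbf g\|\mathbf f)$.

(b) If $N\to\infty$ and $N=o(\log\gamma)$, then $\mathrm{WADD}_g(\tau_P)\sim\log\gamma/D(g\|f)$.

(c) If $H=0$ and $N/\log\gamma\to\kappa\in(0,\infty)$, then $\mathrm{WADD}_g(\tau_P)\sim\kappa\lambda\log\gamma$, where $\lambda$ solves
$$D\big(\mathbb E_f\,\pi_{\lambda r(X)}\,\big\|\,\pi_\lambda\big)=1/\kappa.$$
Moreover, $\kappa\lambda>1/D(g\|f)$.

(d) If $H=0$, $r$ is bounded, $N/\log\gamma\to\infty$ and $N=o(\gamma^2)$, then
$$\mathrm{WADD}_g(\tau_P)\sim\sqrt{\frac{N\log(\gamma^2/N)}{\psi(\mathbb E_fr^2)}}.$$

In each case $W^*(\mathbf g)$ has the same asymptotics.

Part (a) is the delay obtained in [1] for the non-recursive test. Parts (b) and (c) show that symmetric binning reaches the known-$g$ optimum when $N\to\infty$ with $N=o(\log\gamma)$, and falls short of it when $N$ is proportional to $\log\gamma$. The constant in (d) corresponds to the false-alarm exponent of [11].

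The range of $N$ cannot be extended much further.

**Proposition 3.** If $H=0$, $\max_jr_j\le B$ for a fixed $B$, and $N/\gamma^2\to\infty$, then $W^*(\mathbf g)\sim\gamma$.

## VI. Conclusion

The BP test combines constant cost per sample with first-order optimal delay, from a fixed number of bins up to $N=o(\gamma^2)$. It needs more memory than the $O(M)$ counters of BG-CuSum. For very strong changes, with $n^*=o(m)$, Theorem 2 gives only the additive statement (3). Second-order terms and the boundary case $N\asymp\gamma^2$ are not treated.

## Appendix A: Proof of Theorem 1

Assign block $i$ to slot $i\bmod K$, and keep the bin indices of the last $K+2$ blocks in a buffer. For each bin $j$, store the vector $(v_j(s))_{0\le s<K}$ of its counts in the last $K$ processed blocks, indexed by slot. Also store its total and the code
$$z_j=\sum_sv_j(s)K^{2s}\bmod K^{2K}.$$

Call a bin $j\le N$ *light* if its total is less than $K^2$, and *heavy* otherwise. The vector of a light bin consists of the base-$K^2$ digits of its code. Keep a table giving the number of light bins with each code, and a doubly linked list of the heavy bins. There are at most $w/K^2=d/K$ heavy bins. Precompute the powers $K^{2s}$, and $\log k!$ for $k\le\max(N,w)$.

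*Update.* To process block $i$, delete the samples of block $i-K$, if it exists, and insert those of block $i$. Each deletion or insertion changes one entry $v_j(s)$ and one total by $1$, and one code by $K^{2s}$ modulo $K^{2K}$. It moves at most one bin between table cells or into or out of the list. The update therefore costs $O(d)$.

*Evaluation.* Form one row for each code, weighted by its table entry, and one row of weight 1 for each heavy bin. There are at most $K^{2K}+d/K\le2d/K$ rows. For $u=1,\dots,\min(i,K)$, do the following.

1. Add each row's entry in slot $(i-u+1)\bmod K$ to that row's running sum, which starts at zero.
2. Tally the weights by running sum in a scratch array, recording the cells used. This gives all nonzero $\varphi_k$ for the last $u$ blocks.
3. Update the $H$ atom counts, compute $Z_{i,u}$ from (1), and clear the cells used.

Each $u$ costs $O(d/K+H)=O(d/K)$, so evaluation also costs $O(d)$.

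Spread this work evenly over the $d$ samples of block $i+1$. The decision is ready at time $(i+1)d$, as required. The memory and integer-size bounds follow from the construction. ∎

## Appendix B: Proofs of Results in Section IV

We use two elementary bounds. For $s>0$,
$$-\sum_{i\ge1}\log(1-e^{-si})=\sum_{l\ge1}\frac1{l(e^{sl}-1)}\le\frac2s.\tag{4}$$
For $U(k)=(k-1)^+$, Hoeffding's lemma for a Bernoulli$(1/e)$ variable gives
$$\mathbb E_{\pi_\lambda}e^U=e^{-\lambda}\big(1-e^{-1}+e^{-1}e^{e\lambda}\big)\le e^{e^2\lambda^2/8}\le e^{\lambda^2}.\tag{5}$$
We also use the variational inequality $D(q\|p)\ge\mathbb E_qF-\log\mathbb E_pe^F$.

Write $\bar g_0=\sum_{j\le N}g_j$ and $\bar g_h=g_{N+h}$. For $j\le N$ put $g'_j=g_j/\bar g_0$, taking $g'$ uniform if $\bar g_0=0$. Let $q$ be the common value of $q_1,\dots,q_N$.

Let $\bar{\mathbb P}$ be the law of samples drawn independently from $\sigma\mathbf g$, for a single uniformly random $\sigma$. Events invariant under relabeling have the same probability under $\bar{\mathbb P}$ as under $\mathbf g$.

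**Lemma B.1.** For any fixed number of samples, $d\bar{\mathbb P}/d\mathbb P_\infty\le e^Z$.

*Proof.* The likelihood ratio is
$$\prod_{h=0}^H(\bar g_h/p_h)^{n_h}\cdot\frac1{N!}\sum_\sigma\prod_{j\le N}(Ng'_{\sigma(j)})^{c_j}.$$
The first factor is at most its maximum over probability vectors $\bar g$, which is $e^G$. The second depends only on $\varphi$ and has mean 1 under $P$. It is therefore at most $1/P(\varphi)$. ∎

### A. Proof of Proposition 1

Consider $n\le w$ samples from $f$, and let $\rho=\sum_kU(k)\varphi_k$. This counts the samples that fall into an already occupied bin $j\le N$. Sample $i$ does so with conditional probability at most $(i-1)/N$. Hence
$$\mathbb Ee^\rho\le e^{(e-1)n^2/(2N)}\le e^{w^2/N}.$$
Since also $\rho\le w$, we get $\mathbb P(\rho>\rho_0)\le e^{-b}$.

Given $n_0$, a profile is determined by $(\varphi_k)_{k\ge2}$. By (4), the number of profiles with $\rho\le\rho_0$ is at most
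$$\inf_{s>0}e^{s\rho_0}\prod_{i\ge1}(1-e^{-si})^{-1}\le e^{3\sqrt{\rho_0}}.$$
Each profile with $Z\ge a$ has conditional probability at most $e^{G-a}$. With $\theta=1-1/b$, it follows that
$$\mathbb P(Z\ge a,\ \rho\le\rho_0\mid n_0,\dots,n_H)\le\min\{1,e^{G-a+3\sqrt{\rho_0}}\}\le e^{\theta G}e^{-b}b^{-H}.$$

Agrawal [20] proved that the empirical distribution $\hat p$ of $n$ independent samples from a law $p$ on $H+1$ points satisfies
$$\mathbb Ee^{\theta nD(\hat p\|p)}\le(1-\theta)^{-H},\qquad0\le\theta<1.$$
Thus $\mathbb Ee^{\theta G}\le b^H$, and $\mathbb P(Z\ge a)\le2e^{-b}$.

Each block therefore triggers an alarm with probability at most $2Ke^{-b}=d/(2\gamma)$. So $\mathbb P_\infty(\tau_P\le t)\le t/(2\gamma)$, and
$$\mathrm{ARL}(\tau_P)\ge\int_0^{2\gamma}\Big(1-\frac t{2\gamma}\Big)dt=\gamma.\qquad∎$$

### B. Proof of Proposition 2

*Part 1.* Summing within classes gives $\mathbb EY_t=\Lambda(t)$. A class of $\mathbf g$-mass zero adds the nonrandom linear term $tf_j$ per bin to both $Y_t$ and $\Lambda$, so we may disregard it.

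Choose $I$ uniformly in the class of $j$, and let $c(\cdot)$ be a Poisson process of rate $g_I$. Put $\bar r_j(k)=\mathbb E[r_I\mid c(t)=k]$. Since $e^{\ell_j(k)}=\mathbb E[r_I^ke^{-tf_j(r_I-1)}]$,
$$\ell_j(k+1)-\ell_j(k)=\log\bar r_j(k),\qquad\partial_t\ell_j(k)=f_j(1-\bar r_j(k)).\tag{6}$$
Also $\partial_tq_j(k)=f_j[q_j(k-1)\bar r_j(k-1)-q_j(k)\bar r_j(k)]$, with the first term absent for $k=0$. The functions $\ell_j$ grow at most linearly and the $q_j$ have Poisson tails, so we may differentiate termwise. Summation by parts gives
$$\Lambda'(t)=\sum_jf_j\sum_kq_j(k)\,\psi(\bar r_j(k)).\tag{7}$$

The count $c(t)$ is sufficient for $I$ given the path up to time $t$. Hence $\mathbb E[r_I\mid c(t)]$ is a martingale in $t$. As $\psi$ is convex, $\Lambda'$ is nondecreasing.

The Poisson Poincaré inequality [21] states that $\operatorname{Var}F(c)\le x\,\mathbb E(F(c+1)-F(c))^2$ for $c\sim\pi_x$. Together with (6), it yields
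$$\operatorname{Var}Y_t\le t\sum_jf_j\sum_kq_j(k)\,\bar r_j(k)\log^2\bar r_j(k).$$
By (7), it remains to show that $x\log^2x\le(2+L)\psi(x)$ for $0<x\le e^L$. With $x=e^u$, this follows from
$$u-1+e^{-u}\ge\frac{u^2}{2+u^+}.$$
For $u\le0$ this is Taylor's inequality. For $u\ge0$ it is equivalent to $\tanh(u/2)\le u/2$.

*Part 2.* We have $\sum_jD(\pi_{tg_j}\|\pi_{tf_j})=tD(\mathbf g\|\mathbf f)$. Subtracting $\Lambda(t)$ gives
$$tD(\mathbf g\|\mathbf f)-\Lambda(t)=N\mathcal H(q)-\sum_{j\le N}\mathcal H(\pi_{tg_j}).\tag{8}$$
The right side is nonnegative by concavity. A law on the nonnegative integers with mean at most $x$ has entropy at most $1+\log(1+x)$. Apply this to $q$ with $x=t/N$.

*Part 3.* By convexity, it suffices to treat $t\le N$. Let $\lambda=t\bar g_0/N\le1$, which is the mean of $q$. Then
$$\Lambda(t)=tD(\bar g\|p)+ND(q\|\pi_\lambda).$$
Let $\epsilon'$ be the total variation distance from $g'$ to the uniform vector, so that $\epsilon\le\mathrm{TV}(\bar g,p)+\bar g_0\epsilon'$. If $\mathrm{TV}(\bar g,p)\ge\epsilon/2$, Pinsker's inequality gives the claim.

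Otherwise $\bar g_0\epsilon'\ge\epsilon/2$. Put $x_j=1-Ng'_j$. The $x_j$ average to 0 and their positive parts average to $\epsilon'$. Therefore
$$\mathbb E_qU-\mathbb E_{\pi_\lambda}U=q(0)-e^{-\lambda}=\frac{e^{-\lambda}}N\sum_{j\le N}(e^{\lambda x_j}-1-\lambda x_j)\ge\frac{\lambda^2\epsilon'^2}{2e}.$$
For $0\le s\le1$, we have $e^{sU}-1-sU\le s^2(e^U-1)$. By (5),
$$\log\mathbb E_{\pi_\lambda}e^{sU}\le s\,\mathbb E_{\pi_\lambda}U+2s^2\lambda^2.$$
The variational inequality with $s=\epsilon'^2/(8e)$ gives $D(q\|\pi_\lambda)\ge\lambda^2\epsilon'^4/(32e^2)$. Finally, $\bar g_0^2\epsilon'^4\ge(\epsilon/2)^4$.

*Part 4.* With $\lambda=t/N$,
$$\frac{\Lambda(t)}N=\sum_k\pi_\lambda(k)\psi(R_k),\qquad R_k=\frac1N\sum_jr_j^ke^{-\lambda(r_j-1)}.$$
Here $R_0=1+O_B(\lambda^2)$, $R_1=1+O_B(\lambda)$, $R_2=1+\chi^2+O_B(\lambda)$, and $R_k\le eB^k$. The term $k=2$ is $\frac12\lambda^2\psi(1+\chi^2)+O_B(\lambda^3)$. Since $\psi(1)=\psi'(1)=0$, the other terms sum to $O_B(\lambda^3)$. ∎

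### C. Proof of Theorem 2

Let $T\sim\pi_t$ be independent of the data. Under a fixed sampling law, the bin counts of the first $T$ samples are independent Poisson variables. Let $\mathcal L$ be the log-likelihood ratio of $\bar{\mathbb P}$ to $\mathbb P_\infty$ for $(T,X_1,\dots,X_T)$, and evaluate $Y_t$ on these counts.

**Lemma B.2.** Under $\mathbf g$,
$$\mathbb E(\mathcal L-Y_t)^+\le2+3\sqrt{\min\{t,\ \Lambda(t)+t^2/N\}}.$$

*Proof.* Let $P_g$ be the law of $\varphi$ for independent counts $c_j\sim\pi_{tg_j}$, and let $Q$ be its law for independent counts $c_j\sim q$. The first $N$ counts are exchangeable both under $\bar{\mathbb P}$ and under $q^{\otimes N}$, and the atom terms cancel. Hence
$$V:=\mathcal L-Y_t=\log\frac{P_g(\varphi)}{Q(\varphi)}.$$
In particular, $\mathbb EV^-\le\mathbb Ee^{-V}\le1$.

With $\mu_k=Nq(k)$, the multinomial formula reads $Q(\varphi)=\prod_k\pi_{\mu_k}(\varphi_k)/\pi_N(N)$. Under $P_g$, each $\varphi_k$ is a sum of independent Bernoulli variables and has mean $\mu_k$. It is therefore dominated by $\pi_{\mu_k}$ in convex order. Since $\log x!$ is convex on the integers,
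$$\mathbb E[-\log\pi_{\mu_k}(\varphi_k)]\le\mathcal H(\pi_{\mu_k}).$$
Consequently,
$$\mathbb EV\le\big[\mathcal H(\pi_{\mu_0})+\log\pi_N(N)\big]+\big[\mathcal H(\pi_{\mu_1})-\mathcal H(P_g)\big]+\sum_{k\ge2}\mathcal H(\pi_{\mu_k}).$$

Poisson entropy increases with the mean. Also $\mathcal H(\pi_N)\le\frac12\log(2\pi e(N+\frac1{12}))$ and $\pi_N(N)\le(2\pi N)^{-1/2}$. So the first bracket is less than 1.

The profile determines $n_0\sim\pi_{t\bar g_0}$, and $\mu_1\le t\bar g_0$. So the second bracket is nonpositive.

For $k\ge2$, comparison with a geometric law gives
$$\mathcal H(\pi_{\mu_k})\le s(k-1)\mu_k-\log(1-e^{-s(k-1)}).$$
Summing, using (4) and optimizing over $s$ bounds the last sum by $3\sqrt{\bar\rho}$, where $\bar\rho=N\mathbb E_qU\le t$. Finally, (5) and the variational inequality give $\bar\rho\le\Lambda(t)+t^2/N$. ∎

Fix $\delta\in(0,1)$ and put $\eta=\delta/C$. All estimates below are uniform over $\mathcal G$.

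*Upper bound.* The integral of $\Lambda'/\Lambda^2$ over $[n^*+\delta m,\ n^*+2\delta m]$ is at most $1/\beta$. So some $t$ in this interval satisfies $\Lambda'(t)/\Lambda(t)^2\le1/(\delta m\beta)$. For this $t$, Proposition 2 gives
$$\Lambda(t)\ge\frac{\beta t}{n^*}\ge(1+\eta)\beta,\qquad\frac{\operatorname{Var}Y_t}{\Lambda(t)^2}\le\frac{(2+L)(C+2)}{\delta\beta}\to0.$$

Let $n$ be the least multiple of $d$ that is at least $n^*+3\delta m$. By (2), $n\le w$ for large $\gamma$. Define
$$E=\{T\le n,\ Y_t\ge(1+\eta/2)\beta\}.$$
Chebyshev's inequality gives $\bar{\mathbb P}(E)\to1$. Since $\mathbb E_\infty e^{Y_t}=1$, we also have $\mathbb P_\infty(E)\le e^{-(1+\eta/2)\beta}$.

The event $E$ depends only on $T$ and the first $n$ samples. Let $Z$ be the statistic of those $n$ samples. By Lemma B.1 and (2),
$$\alpha:=\mathbb P_1(Z<a)=\bar{\mathbb P}(Z<a)\le\bar{\mathbb P}(E^c)+e^a\,\mathbb P_\infty(E)\to0.$$

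For any $\nu$, divide the stream into consecutive stretches of $n$ samples, starting with the first block that begins at or after $\nu$. The test examines each stretch. The stretches are independent of one another and of the pre-change data, and each triggers an alarm with probability $1-\alpha$. Hence
$$\mathrm{WADD}_g(\tau_P)\le2d+\frac n{1-\alpha}\le n^*+3\delta m+o(m).\tag{9}$$

*Lower bound.* We show that
$$W^*(\mathbf g)\ge n^*-3\delta m-o(m).\tag{10}$$
We may assume $n^*\ge3\delta m$. Now take $t=n^*-\delta m$ and $n=\lfloor n^*-2\delta m\rfloor$, so that $\mathbb P(T<n)\to0$.

Convexity gives $\Lambda(t)\le(1-\eta)\beta$ and $\Lambda'(t)\le\beta/(\delta m)$. Thus $\operatorname{Var}Y_t=o(\beta^2)$. Since $t\le Cm$, the bound in Lemma B.2 is $O(\sqrt\beta)$. It follows that
$$\bar{\mathbb P}\big(\mathcal L>(1-\eta/2)\beta\big)\to0.$$

Let $\mathrm{ARL}(\tau)\ge\gamma$. We have $n/\gamma\le2C\beta e^{-\beta}\to0$. There is a $\nu$ with $\mathbb P_\infty(\tau\ge\nu)>0$ and
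$$\mathbb P_\infty(\tau<\nu+n\mid\tau\ge\nu)\le2n/\gamma.$$
Otherwise we would have $\mathbb E_\infty\tau\le n\sum_{i\ge0}(1-2n/\gamma)^i=\gamma/2$.

Let $\bar{\mathbb P}_\nu$ describe a change at this $\nu$ to a uniformly relabeled $\mathbf g$. When $T\ge n$, the event $\{\tau<\nu+n\}$ is determined by the past and the first $T$ post-change samples. Changing measure on these samples gives
$$\bar{\mathbb P}_\nu(\tau<\nu+n\mid\tau\ge\nu)\le\mathbb P(T<n)+\bar{\mathbb P}\big(\mathcal L>(1-\eta/2)\beta\big)+\frac{2n}\gamma e^{(1-\eta/2)\beta}\to0.$$
Some relabeling therefore has conditional delay at least $(1-o(1))n$. This proves (10).

The test $\tau_P$ is invariant under relabeling and meets the ARL constraint, so $W^*(\mathbf g)\le\mathrm{WADD}_g(\tau_P)$. As $\delta$ is arbitrary, (9) and (10) give (3).

It remains to check that $n^*/m$ is bounded away from zero in the two listed cases. In the second case, $n^*\ge\beta/B$ and $m=O(\beta)$. In the first, parts 2 and 4 of Proposition 2 give $\Lambda(t)=O_B(\min\{t,t^2/N\})$ for all $t$, which suffices. ∎

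### D. Proof of Theorem 3

Let $L_0=-\log\min_jf_j$. Constants in this proof may depend on $\mathbf f$ and $R$.

Consider a first cycle that begins in a least probable bin. Let $S_n$ and $\hat p_n$ be its statistic and empirical distribution after $n$ samples. The product of the estimates $\hat g$, with an initial factor $1/M$, is the Dirichlet mixture probability
$$\frac{\Gamma(MR)}{\Gamma(n+MR)}\prod_j\frac{\Gamma(c_j+R)}{\Gamma(R)}.$$
This is at most the maximum likelihood $\prod_j(c_j/n)^{c_j}$. By Stirling's formula, it is smaller by at most a polynomial factor in $n$. Since $M\min_jf_j\le1$,
$$nD(\hat p_n\|\mathbf f)-C_1\log(n+1)\le S_n\le nD(\hat p_n\|\mathbf f).\tag{11}$$

*Step 1: arbitrarily long cycles exist.* Fix a large $A\ge2$. Choose the next bin to maximize $\hat g_j/f_j$ when $S_n\le A$, and to minimize it otherwise. The first choice adds an amount in $[0,L_0]$, and the second adds a nonpositive amount. Thus $S_n\le A+L_0$. Also $S_2>0$, because $M(1+R)>MR+1$.

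By (11) and Pinsker's inequality, there is a $C_2$, independent of $A$, such that all ratios $\hat g_j/f_j$ are at least $1/2$ when $n\ge C_2A$. For smaller $n$, they are at least $R/(MR+C_2A)$. If $A$ is large, every increment therefore exceeds $-A$, and the cycle never ends.

If $S_n\le A$ held from some time on, the same bin would be chosen forever, and (11) would force $S_n\to\infty$. So for arbitrarily large $n$, a history of positive probability has
$$S_n\in\mathcal I:=[A-1,\ A+L_0+1].$$
From now on, let the threshold exceed $A+L_0+2$.

*Step 2: survival is not exponentially unlikely.* Suppose $S_n\in\mathcal I$. Put $u_j=\log(\hat g_j/f_j)$ and $s^2=\sum_jf_ju_j^2$. By (11),
$$1/n\le D(\hat p_n\|\mathbf f)=O(\log n/n).$$
Also $\hat g-\hat p_n=O(1/n)$. Hence, uniformly over such histories, $s\to0$ and $s\sqrt n$ is bounded away from zero for large $n$. Since $\sum_jf_je^{u_j}=1$, we have $\sum_jf_ju_j=O(s^2)$.

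Fix $k$. If the next $k$ samples fall in bins $j_1,\dots,j_k$, then
$$S_{n+k}-S_n=\sum_{i=1}^ku_{j_i}+O(k^2/n).$$
For large $n$, this change and all intermediate changes are less than 1 in absolute value. So no reset or alarm occurs.

Under $\mathbb P_\infty$, given the history, the variables $u_{j_i}/s$ are independent and identically distributed. They are bounded by $e^{L_0/2}$, with second moment 1 and mean $o(1)$. Moreover, $k^2/n=o(s)$. By the Berry–Esseen theorem, for $k$ large and then $n$ large, each sign of $S_{n+k}-S_n$ has probability at least $1/3$.

Require a positive sign when $S_n\le A$ and a negative sign otherwise. This keeps $S_{n+k}$ in $\mathcal I$. Starting from Step 1 and iterating, we obtain, for every large $k$, constants $n_k$ and $\alpha_k>0$ such that
$$\mathbb P_\infty(\tilde\tau>n_k+ik)\ge\alpha_k3^{-i}\qquad\text{for all }i\ge0.\tag{12}$$

*Step 3: finite delay is impossible.* Suppose Pollak's delay were finite for some $g$. By Markov's inequality, some $n$ would satisfy $\mathbb P_\nu(\tilde\tau<\nu+n\mid\tilde\tau\ge\nu)\ge1/2$ for all $\nu$. The likelihood ratio of $n$ bin indices is at most $e^{nL_0}$. Hence
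$$\mathbb P_\infty(\tilde\tau<\nu+n\mid\tilde\tau\ge\nu)\ge\tfrac12e^{-nL_0}\qquad\text{for all }\nu.$$
Then $\tilde\tau$ would have an exponential tail under $\mathbb P_\infty$, contradicting (12) for large $k$. ∎

## Appendix C: Proofs of Results in Section V

### A. Proof of Corollary 1

Let $r^{(N)}$ be the conditional expectation of $r$ under $f$ given the bin. Under the probability integral transform of $f_c$, the first $N$ bins become intervals of length $1/N$. Hence $r^{(N)}\to r$ in $L^1(f)$ as $N\to\infty$. It follows that $\mathrm{TV}(\mathbf g,\mathbf f)\to\mathrm{TV}(g,f)>0$. Jensen's inequality and Fatou's lemma give $D(\mathbf g\|\mathbf f)\to D(g\|f)$.

The second case of Theorem 2 therefore applies in (a)–(c), where $\beta\sim\log\gamma$. The first case applies in (d). It remains to compute $n^*$.

In (a) and (b), part 2 of Proposition 2 gives $\Lambda(t)=tD(\mathbf g\|\mathbf f)+o(\beta)$ for $t=O(\beta)$. In (d), $n^*=O(m)=o(N)$ and $1+\chi^2\to\mathbb E_fr^2$, so part 4 gives the formula.

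For (c), set $t=N\lambda$ in (8). The laws $q$ have mean $\lambda$ and converge pointwise to $q_\infty=\mathbb E_f\pi_{\lambda r}$, so their entropies converge. The function $x\mapsto\mathcal H(\pi_x)$ is continuous with at most linear growth, so its averages converge too. Therefore
$$\frac{\Lambda(N\lambda)}N\to\lambda D(g\|f)-\big[\mathcal H(q_\infty)-\mathbb E_f\mathcal H(\pi_{\lambda r})\big]=D(q_\infty\|\pi_\lambda).$$
By parts 1 and 3 of Proposition 2, this limit is convex and strictly increasing in $\lambda$. Hence $n^*/N$ converges to the stated root. The bracket is positive because $r$ is not constant, which gives $\kappa\lambda>1/D(g\|f)$. ∎

### B. Proof of Proposition 3

Stopping at time $\lceil\gamma\rceil$ gives the upper bound.

For the lower bound, fix $A>1$ and let $n=\lceil A\gamma\rceil$. Given that $n$ samples occupy distinct bins, their law is the same under $\bar{\mathbb P}$ and $\mathbb P_\infty$. The two laws of $n$ samples are therefore within total variation distance $\Delta=Bn^2/N\to0$.

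Suppose $\mathrm{ARL}(\tau)\ge\gamma$ and $W=\max_\sigma\mathrm{WADD}_{\sigma\mathbf g}(\tau)\le\gamma$. Under $\mathbb P_\infty$, given $\tau\ge\nu$, the variable $\min\{\tau-\nu+1,n\}$ then has mean at most $W+n\Delta$. The event $\tau\ge\nu+n$ has conditional probability at most $1/A+\Delta$. Summing over consecutive stretches of length $n$ gives
$$\gamma\le\mathbb E_\infty\tau\le\frac{W+n\Delta}{1-1/A-\Delta}.$$
Let $\gamma\to\infty$ and then $A\to\infty$. ∎
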